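# iLSTD: Sharp Step Sizes and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

iLSTD(λ) approximates the least-squares temporal difference (LSTD) solution by correcting a few weights on each time step. Its convergence theorem for random feature selection requires vanishing steps and linearly independent features, and gives no rate. We remove both requirements and present three results: (1) once each correction is normalized by the sum of squares of its feature, iLSTD(λ) converges for every constant step size below $\omega^*=2(1+\gamma\lambda)/(1+\gamma)$, whatever the number, sparsity, or conditioning of the features, and $\omega^*$ is the exact worst-case threshold for every $\gamma<1$; (2) with such a step size, its distance from LSTD(λ) after $t$ time steps is of order at most $1/t$, in probability; and (3) for the underlying random iteration, we determine the exact worst-case condition for mean-square stability and show that the worst system is a symmetric one. The last result extends the rate of randomized Gauss–Seidel to nonsymmetric positive definite systems, with a range of step sizes that does not depend on the dimension.

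## 1 Introduction

Policy evaluation with a linear value function amounts to solving a linear system whose coefficients must be estimated from experience. Temporal difference (TD) learning [Sutton, 1988] does this cheaply, but uses each transition only once. LSTD [Bradtke and Barto, 1996; Boyan, 2002] solves the estimated system exactly, at a cost of $O(n^2)$ per time step for $n$ features.

iLSTD [Geramifard *et al.*, 2006] keeps the same system and relaxes it one coordinate at a time. Geramifard and colleagues [2007] added eligibility traces and proved convergence when the coordinates are drawn uniformly at random. Their step sizes, measured against the averaged system, must decay polynomially to zero. Their only rate concerns an $O(n^2)$ variant that updates every coordinate. The theorem therefore does not say how large a step iLSTD can take, or whether it keeps up with LSTD.

The difficulty is that the TD system is not symmetric. For symmetric systems each coordinate update decreases an energy, so the safe step size can be read from the diagonal. For nonsymmetric systems, the analyses we know of need diagonal dominance, near symmetry, or a step small enough to be applied to all coordinates at once. With $k$ overlapping features per state, the last condition shrinks the step by a factor of order $k$.

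In this paper we show that this loss is unnecessary. First, we prove a sharp stability theorem for randomized relaxation of nonsymmetric systems, with an explicit rate. Second, we use it to extend the theorem of Geramifard and colleagues to steps that do not vanish. We then obtain the exact worst-case range of constant step sizes for iLSTD(λ), and show that throughout this range it has the asymptotic data efficiency of LSTD(λ).

## 2 Background

We consider a finite Markov decision process with bounded rewards, a fixed policy, and parameters $\gamma,\lambda\in[0,1]$. The trajectory is $s_1,r_2,s_2,\ldots$. To include episodic tasks, let $c_{t+1}=0$ if the transition out of $s_t$ ends an episode, in which case $s_{t+1}$ starts the next one. Otherwise let $c_{t+1}=1$. Define
$$\mathbf P(s,s')=\Pr(s_{t+1}=s',\,c_{t+1}=1\mid s_t=s).$$
We assume that the chain $(s_t)$ is irreducible, and that either $\gamma<1$ or episodes end. Then $\gamma\mathbf P$ has spectral radius less than one. Let $\mathbf D$ be the diagonal matrix of stationary probabilities.

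Value functions have the form $V_{\boldsymbol\theta}=\boldsymbol\Phi\boldsymbol\theta$, where $\boldsymbol\Phi\ne\mathbf 0$ has rows $\boldsymbol\phi(s)^T$ with $n$ entries, at most $k$ of them non-zero. We do not assume that the columns are independent. In tile coding, for example, they generally are not. Let $\boldsymbol\Gamma=\boldsymbol\Phi^T\mathbf D\boldsymbol\Phi$.

We write $\operatorname{sym}\mathbf M=(\mathbf M+\mathbf M^T)/2$ and $\|\mathbf x\|_{\mathbf Q}^2=\mathbf x^T\mathbf Q\mathbf x$. The spectral radius is $\rho$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order on symmetric matrices.

### 2.1 TD and Least-Squares TD

With $\boldsymbol\phi_t=\boldsymbol\phi(s_t)$, the eligibility trace is given by $\mathbf z_1=\boldsymbol\phi_1$ and $\mathbf z_t=\gamma\lambda c_t\mathbf z_{t-1}+\boldsymbol\phi_t$. LSTD(λ) solves $\mathbf A_t\boldsymbol\theta=\mathbf b_t$, where
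$$\mathbf A_t=\sum_{i=1}^t\mathbf z_i(\boldsymbol\phi_i-\gamma c_{i+1}\boldsymbol\phi_{i+1})^T,\qquad \mathbf b_t=\sum_{i=1}^t\mathbf z_ir_{i+1}.$$
The fixed points of TD(λ) solve $\mathbf A\boldsymbol\theta=\mathbf b$. Here, with $\bar{\mathbf r}$ the vector of expected rewards,
$$\mathbf A=\boldsymbol\Phi^T\mathbf D\mathbf K\boldsymbol\Phi,\qquad \mathbf K=(\mathbf I-\gamma\lambda\mathbf P)^{-1}(\mathbf I-\gamma\mathbf P),\qquad \mathbf b=\boldsymbol\Phi^T\mathbf D(\mathbf I-\gamma\lambda\mathbf P)^{-1}\bar{\mathbf r}.\tag{1}$$
We write $\hat V_t$ for the LSTD(λ) value function and $V^*$ for the TD(λ) value function. Section 4.3 confirms that $V^*$ is well defined, and that $\hat V_t$ is well defined for all large $t$. Until then $\hat V_t$ may be set arbitrarily.

### 2.2 iLSTD

iLSTD(λ) maintains the residual $\boldsymbol\mu=\mathbf b_t-\mathbf A_t\boldsymbol\theta$. On each time step it makes $m\ge1$ updates of the form $\theta_j\leftarrow\theta_j+\alpha_t\mu_j$. Geramifard and colleagues [2007] analyze it through the model
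$$\mathbf y_{t+1}=\mathbf y_t+\beta_t\mathbf R_t(\mathbf C_t\mathbf y_t+\mathbf d_t).\tag{2}$$
They assume that $\mathbf C_t\to\mathbf C^*$ and $\mathbf d_t\to\mathbf d^*$ with probability 1, that $\mathbf C^*$ is negative definite, and that $\mathbf R_t$ is bounded with conditional mean $\mathbf I$. The steps must satisfy $\sum_t\beta_t=\infty$ and $\beta_t=O(t^{-\eta})$ for some $\eta>0$. Their Theorem 2 concludes that $\mathbf y_t\to-(\mathbf C^*)^{-1}\mathbf d^*$ with probability 1. Their Theorem 3 applies this to iLSTD(λ), with $\beta_t=t\alpha_t/n$.

### 2.3 Relaxation with Constant Steps

For a symmetric positive definite matrix $\mathbf M$, randomized Gauss–Seidel converges for every relaxation parameter $\omega\in(0,2)$. With sampling proportional to the diagonal, each update reduces the expected energy by the factor $1-\omega(2-\omega)\lambda_{\min}(\mathbf M)/\operatorname{tr}\mathbf M$ or better [Leventhal and Lewis, 2010; Griebel and Oswald, 2012].

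Without symmetry, Frommer and Szyld [2023] treat generalized diagonally dominant matrices, and Avrachenkov and colleagues [2026] treat nearly reversible chains by perturbation. TD matrices need not be diagonally dominant or nearly symmetric. The theory of random coordinate updates for fixed points [Peng *et al.*, 2016; Combettes and Pesquet, 2019] does cover them, as well as nonlinear maps. However, it requires the simultaneous update of all coordinates to be nonexpansive. The coordinate mirror descent of Jiang and colleagues [2026] likewise takes its step from a global cocoercivity constant. Section 5.2 quantifies the cost of the nonexpansiveness requirement.

In reinforcement learning, the LSPE algorithm converges with a constant step [Bertsekas *et al.*, 2003] and stays within $O(1/t)$ of LSTD [Yu and Bertsekas, 2009]. It needs $O(n^2)$ computation per time step. Yao and Liu [2008] place LSPE, LSTD, and a variant of iLSTD in a common preconditioned framework.

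## 3 The Algorithm with Normalized Steps

Algorithm 1 is iLSTD(λ) with uniform random selection and one change: the step size for feature $j$ is $\omega_t/h_{t,j}$, where
$$h_{t,j}=\sum_{i=1}^t\phi_j(s_i)^2$$
and $\omega_t\geq0$ is deterministic. For binary features, $h_{t,j}$ counts how often feature $j$ has been active. This is the usual diagonal scaling of coordinate descent, taken from the Gram matrix instead of $\mathbf A_t$. If $h_{t,j}=0$ then $\mu_j=0$, and throughout we read a quotient by zero as zero.

| | **Algorithm 1**: iLSTD(λ) with normalized steps | Complexity |
|---|---|---|
| 0 | Set $\mathbf z,\mathbf A,\boldsymbol\mu,\mathbf h$ to zero, $s\leftarrow s_1$, and choose any $\boldsymbol\theta$ | |
| 1 | **for** $t=1,2,\ldots$ | |
| 2 | &emsp;Follow the policy for one step and observe $r,c,s'$ | |
| 3 | &emsp;$\mathbf z\leftarrow\mathbf z+\boldsymbol\phi(s)$, $\ \mathbf u\leftarrow\boldsymbol\phi(s)-\gamma c\,\boldsymbol\phi(s')$ | $O(k)$ |
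| 4 | &emsp;$\mathbf A\leftarrow\mathbf A+\mathbf z\mathbf u^T$, $\ \boldsymbol\mu\leftarrow\boldsymbol\mu+\mathbf z(r-\mathbf u^T\boldsymbol\theta)$ | $O(kn)$ |
| 5 | &emsp;$h_j\leftarrow h_j+\phi_j(s)^2$ for each active feature $j$ | $O(k)$ |
| 6 | &emsp;**repeat** $m$ times | |
| 7 | &emsp;&emsp;Draw $j$ uniformly and independently from $\{1,\ldots,n\}$ | $O(1)$ |
| 8 | &emsp;&emsp;$\Delta\leftarrow\omega_t\mu_j/h_j$, $\ \theta_j\leftarrow\theta_j+\Delta$ | $O(1)$ |
| 9 | &emsp;&emsp;$\boldsymbol\mu\leftarrow\boldsymbol\mu-\Delta\cdot\mathbf A\mathbf e_j$ | $O(n)$ |
| 10 | &emsp;$\mathbf z\leftarrow\gamma\lambda c\,\mathbf z$, $\ s\leftarrow s'$ | $O(n)$ |

The cost per time step remains $O((m+k)n)$. We write $\boldsymbol\theta_t$ for the weights at the end of time step $t$. The critical step size will be
$$\omega^*=\frac{2(1+\gamma\lambda)}{1+\gamma}.$$
It exceeds one unless $\gamma=1$ and $\lambda=0$. In every other case, the untuned choice $\omega_t=1$ is covered by our results.

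## 4 Convergence

We first study Equation 2 with fixed coefficients, then with converging coefficients, and then map iLSTD(λ) onto it.

Let $\mathbf S\succ\mathbf 0$. Call an invertible matrix $\mathbf M$ *$\mathbf S$-cocoercive* if
$$\mathbf x^T\mathbf M\mathbf x\ge(\mathbf M\mathbf x)^T\mathbf S^{-1}(\mathbf M\mathbf x)\quad\text{for all }\mathbf x,$$
or equivalently if $\operatorname{sym}(\mathbf M^{-1})\succeq\mathbf S^{-1}$. The matrix $\mathbf S$ is itself $\mathbf S$-cocoercive. Every $\mathbf M$ with $\operatorname{sym}\mathbf M\succ\mathbf 0$ is $\mathbf S$-cocoercive for
$$\mathbf S=(\operatorname{sym}(\mathbf M^{-1}))^{-1}=\mathbf M^T(\operatorname{sym}\mathbf M)^{-1}\mathbf M,\tag{3}$$
a matrix studied by Mathias [1992].

### 4.1 A Fixed System

Let $\mathbf R$ be a bounded random $n\times n$ matrix whose mean $\mathbf W$ is symmetric and positive definite. Consider the error recursion $\mathbf x_{t+1}=(\mathbf I-\mathbf R_t\mathbf M)\mathbf x_t$, where the $\mathbf R_t$ are independent copies of $\mathbf R$. Its second moments are governed by the following operator on symmetric matrices:
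$$\mathcal T(\mathbf X)=E\big[(\mathbf I-\mathbf R\mathbf M)^T\mathbf X(\mathbf I-\mathbf R\mathbf M)\big].$$
The error tends to zero in mean square from every starting point exactly when $\rho(\mathcal T)<1$. Define
$$\chi=\chi(\mathbf R,\mathbf S)=\max_{\mathbf X=\mathbf X^T\ne\mathbf 0}\frac{E\operatorname{tr}(\mathbf X\mathbf R\mathbf X\mathbf R^T)}{\operatorname{tr}(\mathbf S^{-1}\mathbf X\mathbf W\mathbf X)},\qquad \sigma=\lambda_{\min}\big(\mathbf W^{1/2}(\operatorname{sym}\mathbf M)\mathbf W^{1/2}\big).$$
Note that $\chi(\beta\mathbf R,\mathbf S)=\beta\chi(\mathbf R,\mathbf S)$ for $\beta>0$.

**Theorem 1**

*(a) If $E[\mathbf R\mathbf S\mathbf R^T+\mathbf R^T\mathbf S\mathbf R]\preceq2a\mathbf W$, then $\chi\le a$.*

*(b) If $\chi<2$ and $\mathbf M$ is $\mathbf S$-cocoercive, then*
$$\rho(\mathcal T)\le1-\delta^*,\qquad\text{where }\delta^*=(2-\chi)\sigma>0.$$
*For each $\delta\in[0,\delta^*)$, let $\kappa=2\sqrt{n\chi\sigma}/(\delta^*-\delta)$. There is a matrix $\mathbf Q$ with $\mathcal T(\mathbf Q)\preceq(1-\delta)\mathbf Q$ and $\mathbf W^{-1}\preceq\mathbf Q\preceq\kappa\mathbf W^{-1}$. Hence*
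$$E\|\mathbf x_t\|^2_{\mathbf W^{-1}}\le\kappa(1-\delta)^t\|\mathbf x_0\|^2_{\mathbf W^{-1}}.$$

*(c) If $\mathbf R$ is symmetric and $\chi\ge2$, then $\rho(\mathcal T)\ge1$ for $\mathbf M=\mathbf S$.*

Thus a symmetric random update is mean-square stable for all $\mathbf S$-cocoercive systems if and only if it is stable for the single symmetric system $\mathbf S$.

A quotient of the same form as $\chi$ gives the step size threshold for least-mean-squares [Défossez and Bach, 2015], and part (c) follows that symmetric argument. The new part is (b). Its proof pairs $\mathbf X-\mathcal T(\mathbf X)$ with a test matrix chosen so that the skew part of $\mathbf M^{-1}$ cancels. We also use the Perron–Frobenius theorem for cones: a linear operator on symmetric matrices that preserves the semidefinite cone has a non-zero semidefinite eigenvector whose eigenvalue is its spectral radius [Berman and Plemmons, 1994, Chapter 1]. This tool is standard in mean-square stability [*e.g.*, Bamieh and Filo, 2018].

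**Proof** Replace $\mathbf x$ by $\mathbf W^{-1/2}\mathbf x$, multiply $\mathbf R$ on both sides by $\mathbf W^{-1/2}$, and multiply $\mathbf M$ and $\mathbf S$ on both sides by $\mathbf W^{1/2}$. This preserves cocoercivity, the hypothesis of (a), $\chi$, $\sigma$, and $\rho(\mathcal T)$. We may therefore assume $\mathbf W=\mathbf I$.

(a) Let $\mathbf U=\mathbf S^{-1/2}\mathbf X\mathbf R\mathbf S^{1/2}$ and $\mathbf U'=\mathbf S^{-1/2}\mathbf X\mathbf R^T\mathbf S^{1/2}$. Then
$$\operatorname{tr}(\mathbf X\mathbf R\mathbf X\mathbf R^T)=\operatorname{tr}(\mathbf U\mathbf U')\le\tfrac12\big(\|\mathbf U\|_F^2+\|\mathbf U'\|_F^2\big)=\tfrac12\operatorname{tr}\big(\mathbf S^{-1}\mathbf X(\mathbf R\mathbf S\mathbf R^T+\mathbf R^T\mathbf S\mathbf R)\mathbf X\big).$$
Taking expectations gives the claim.

(b) Let $\mathbf B=\mathbf M^{-1}$ and $\mathbf H=\operatorname{sym}\mathbf B\succeq\mathbf S^{-1}$. Expanding $\mathcal T$ gives, for every symmetric $\mathbf X$,
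$$\mathbf B^T(\mathbf X-\mathcal T(\mathbf X))\mathbf B=\mathbf X\mathbf B+\mathbf B^T\mathbf X-E[\mathbf R^T\mathbf X\mathbf R].\tag{4}$$
Multiply by $\mathbf X$ and take the trace. By the definition of $\chi$,
$$\operatorname{tr}\big(\mathbf X\mathbf B^T(\mathbf X-\mathcal T(\mathbf X))\mathbf B\big)=2\operatorname{tr}(\mathbf H\mathbf X^2)-E\operatorname{tr}(\mathbf X\mathbf R\mathbf X\mathbf R^T)\ge(2-\chi)\operatorname{tr}(\mathbf H\mathbf X^2).$$
Next, $\mathbf H=\mathbf B^T(\operatorname{sym}\mathbf M)\mathbf B=\mathbf B(\operatorname{sym}\mathbf M)\mathbf B^T$. So $\mathbf H$ dominates both $\sigma\mathbf B^T\mathbf B$ and $\sigma\mathbf B\mathbf B^T$, and
$$\operatorname{tr}(\mathbf X\mathbf B^T\mathbf X\mathbf B)\le\|\mathbf B\mathbf X\|_F\|\mathbf X\mathbf B\|_F\le\sigma^{-1}\operatorname{tr}(\mathbf H\mathbf X^2).$$
Write $\mathcal L_\delta(\mathbf X)=(1-\delta)\mathbf X-\mathcal T(\mathbf X)$. The last two displays show that, for all $\delta\ge0$,
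$$\operatorname{tr}\big(\mathbf X\mathbf B^T\mathcal L_\delta(\mathbf X)\mathbf B\big)\ge\frac{\delta^*-\delta}{\sigma}\operatorname{tr}(\mathbf H\mathbf X^2).\tag{5}$$

Choose a non-zero $\mathbf X\succeq\mathbf 0$ with $\mathcal T(\mathbf X)=\rho(\mathcal T)\mathbf X$. With $\delta=\delta^*$, Equation 5 becomes
$$\big(1-\delta^*-\rho(\mathcal T)\big)\,\|\mathbf X^{1/2}\mathbf B\mathbf X^{1/2}\|_F^2\ge0.$$
The matrix inside the norm has trace $\operatorname{tr}(\mathbf H\mathbf X)>0$, so it is not zero. Hence $\rho(\mathcal T)\le1-\delta^*$.

Now let $0\le\delta<\delta^*$. The inverse $\mathcal L_\delta^{-1}=\sum_{i\ge0}(1-\delta)^{-i-1}\mathcal T^i$ exists and preserves the semidefinite order. Set $\mathbf Q=\mathcal L_\delta^{-1}(\mathbf M+\mathbf M^T)$, so that $\mathcal T(\mathbf Q)\preceq(1-\delta)\mathbf Q$. Since
$$\mathcal L_\delta(\mathbf I)=\mathbf M+\mathbf M^T-\delta\mathbf I-\mathbf M^TE[\mathbf R^T\mathbf R]\mathbf M\preceq\mathbf M+\mathbf M^T,$$
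we have $\mathbf I\preceq\mathbf Q$. For the upper bound, Equation 5 with $\mathbf X=\mathbf Q$ and the Cauchy–Schwarz inequality give
$$\frac{\delta^*-\delta}{\sigma}\operatorname{tr}(\mathbf H\mathbf Q^2)\le2\operatorname{tr}(\mathbf H\mathbf Q)\le2\sqrt{\operatorname{tr}\mathbf H}\,\sqrt{\operatorname{tr}(\mathbf H\mathbf Q^2)}.$$
Here $\operatorname{tr}\mathbf H\le n/\sigma$, because $\|\mathbf B\|\le1/\sigma$. Taking $\mathbf X=\mathbf v\mathbf v^T$ with $\|\mathbf v\|=1$ in the definition of $\chi$ gives $\chi\,\mathbf v^T\mathbf S^{-1}\mathbf v\ge E(\mathbf v^T\mathbf R\mathbf v)^2\ge1$, so $\chi\mathbf H\succeq\mathbf I$. Therefore $\|\mathbf Q\|^2\le\chi\operatorname{tr}(\mathbf H\mathbf Q^2)\le\kappa^2$. The bound on $\mathbf x_t$ follows from $E\|\mathbf x_t\|^2_{\mathbf Q}=\mathbf x_0^T\mathcal T^t(\mathbf Q)\mathbf x_0$.

(c) With $\mathbf B=\mathbf S^{-1}$, the form $\langle\mathbf Y,\mathbf X\rangle=\operatorname{tr}(\mathbf Y\mathbf B\mathbf X\mathbf B)$ is an inner product on symmetric matrices. By Equation 4,
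$$\langle\mathbf Y,\mathbf X-\mathcal T(\mathbf X)\rangle=\operatorname{tr}\big(\mathbf B(\mathbf X\mathbf Y+\mathbf Y\mathbf X)\big)-E\operatorname{tr}(\mathbf Y\mathbf R\mathbf X\mathbf R).$$
This is symmetric in $\mathbf X$ and $\mathbf Y$, so $\mathcal T$ is self-adjoint. It is at most zero when $\mathbf Y=\mathbf X$ attains the maximum defining $\chi$. Hence $\mathcal T$ has an eigenvalue of at least one. $\square$

### 4.2 Converging Coefficients

We return to Equation 2. Let $(F_t)$ be a filtration such that $\mathbf y_t,\mathbf C_t,\mathbf d_t$ are $F_t$-measurable and $\mathbf R_t$ is $F_{t+1}$-measurable. We assume that there are constants $\mathbf C^*,\mathbf d^*,\mathbf S,N$, and $\beta>0$, and a random matrix $\mathbf R$ with mean $\mathbf W$ as in Section 4.1, such that with probability 1:

- **B1.** $\mathbf M=-\mathbf C^*$ is $\mathbf S$-cocoercive.
- **B2.** $\mathbf C_t\to\mathbf C^*$ and $\mathbf d_t\to\mathbf d^*$.
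- **B3.** $E[\mathbf R_t\mid F_t]\to\mathbf W$, and $\|\mathbf R_t\|\le N_t$ for some $F_t$-measurable $N_t$ with $\limsup_tN_t<N$.
- **B4.** The $\beta_t$ are deterministic, nonnegative, and bounded, and $\sum_t\beta_t=\infty$.
- **B5.** For every $\mathbf X\succeq\mathbf 0$, $\ \limsup_t\lambda_{\max}\big(\beta_tE[\mathbf R_t^T\mathbf X\mathbf R_t\mid F_t]-\beta E[\mathbf R^T\mathbf X\mathbf R]\big)\le0$.
- **B6.** $\beta\chi(\mathbf R,\mathbf S)<2$.

Assumption B5 is automatic when $\beta_t\to0$. It also holds when $\limsup_t\beta_t\le\beta$ and the conditional second moments of $\mathbf R_t$ converge to those of $\mathbf R$. Let $\mathbf y^*=-(\mathbf C^*)^{-1}\mathbf d^*$ and $\boldsymbol\epsilon_t=\mathbf C_t\mathbf y^*+\mathbf d_t$.

**Theorem 2** *Under B1–B6, $\mathbf y_t\to\mathbf y^*$ in probability. The convergence holds with probability 1 if either*

*(i) $\sum_t\|\boldsymbol\epsilon_t\|^p<\infty$ with probability 1 for every $p>2$, or*

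*(ii) $\sum_t\beta_t^q<\infty$ for some $q>1$.*

*Moreover, B1–B6 imply that there are $\mathbf Q\succ\mathbf 0$ and $a>0$, with $a\sup_t\beta_t<1$, such that with probability 1, for all large $t$,*
$$E\big[\|(\mathbf I+\beta_t\mathbf R_t\mathbf C_t)\mathbf x\|^2_{\mathbf Q}\mid F_t\big]\le(1-a\beta_t)\|\mathbf x\|_{\mathbf Q}^2\quad\text{for all }\mathbf x.\tag{6}$$

The proof is in Appendix A, which also shows that (i) and (ii) cannot both be dropped. Theorem 2 of Geramifard and colleagues [2007] is contained in case (ii): take $\mathbf R=\mathbf I$, take $\mathbf S$ from Equation 3, and take $\beta$ small. The new content is that the steps need not vanish. By Theorem 1(c), B6 is the weakest condition that gives mean-square stability for all $\mathbf S$-cocoercive systems under independent symmetric updates with constant step $\beta$.

### 4.3 Application to iLSTD(λ)

Let the columns of $\boldsymbol\Psi$ be a $\mathbf D$-orthonormal basis for the column space of $\boldsymbol\Phi$, and write $\boldsymbol\Phi=\boldsymbol\Psi\mathbf G$. The matrix $\mathbf G$ has full row rank, and its columns satisfy $\|\mathbf g_j\|^2=\Gamma_{jj}$. This basis is used only in the analysis. Passing to value functions in order to handle dependent features is a familiar device [*e.g.*, Bertsekas, 2011].

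We need two lemmas. The first uses only the facts $\rho(\gamma\mathbf P)<1$ and $\|\mathbf P\|_{\mathbf D}\le1$. The latter follows from Jensen's inequality and stationarity. That observation and the lemma's second bound are due to Tsitsiklis and Van Roy [1997].

**Lemma 1** *The matrix $\mathbf M=\boldsymbol\Psi^T\mathbf D\mathbf K\boldsymbol\Psi$ is $(2/\omega^*)\mathbf I$-cocoercive. If $\gamma<1$, then $\operatorname{sym}\mathbf M\succeq\frac{1-\gamma}{1-\gamma\lambda}\mathbf I$.*

**Proof** We use the $\mathbf D$ inner product for functions of the state. Given $\mathbf x$, put $\mathbf v=(\mathbf I-\gamma\lambda\mathbf P)^{-1}\mathbf x$ and $\mathbf w=\mathbf K\mathbf x=\mathbf v-\gamma\mathbf P\mathbf v$. Since $\|\mathbf P\mathbf v\|\le\|\mathbf v\|$,
$$(1+\gamma)\langle\mathbf v,\mathbf w\rangle-\|\mathbf w\|^2=\gamma\big(\|\mathbf v\|^2+(1-\gamma)\langle\mathbf v,\mathbf P\mathbf v\rangle-\gamma\|\mathbf P\mathbf v\|^2\big)\ge0.$$
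Also $\mathbf x=\lambda\mathbf w+(1-\lambda)\mathbf v$, so
$$\langle\mathbf x,\mathbf w\rangle\ge\Big(\lambda+\frac{1-\lambda}{1+\gamma}\Big)\|\mathbf w\|^2=\frac{\omega^*}2\|\mathbf w\|^2.$$
With $\mathbf x=\boldsymbol\Psi\mathbf y$, Bessel's inequality gives
$$\mathbf y^T\mathbf M\mathbf y\ge\frac{\omega^*}2\|\mathbf K\boldsymbol\Psi\mathbf y\|_{\mathbf D}^2\ge\frac{\omega^*}2\|\mathbf M\mathbf y\|^2.$$
The middle term is positive for $\mathbf y\neq\mathbf 0$ because $\mathbf K$ is invertible. Hence $\mathbf M$ is invertible too. The second claim holds because $\mathbf I-\mathbf K=\gamma(1-\lambda)\mathbf P(\mathbf I-\gamma\lambda\mathbf P)^{-1}$ has norm at most $\gamma(1-\lambda)/(1-\gamma\lambda)$. $\square$

The second lemma is a standard law of large numbers. Appendix B proves it in the generality needed here.

**Lemma 2** *For any features, $\sup_tE\|\mathbf z_t\|<\infty$. With probability 1, for every $\eta>0$, we have $\|\mathbf z_t\|=o(t^\eta)$, and $\mathbf A_t/t-\mathbf A$, $\ \mathbf b_t/t-\mathbf b$, and $h_{t,j}/t-\Gamma_{jj}$ are all $o(t^{-1/2+\eta})$.*

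A tilde will mark a quantity computed with $\boldsymbol\Psi$ in place of $\boldsymbol\Phi$. Then $\mathbf A_t=\mathbf G^T\tilde{\mathbf A}_t\mathbf G$, $\ \mathbf b_t=\mathbf G^T\tilde{\mathbf b}_t$, and $\tilde{\mathbf A}_t/t\to\mathbf M$. Because $\mathbf G$ has full row rank, the TD(λ) equation is solvable, and all its solutions have the value function $V^*=\boldsymbol\Psi\mathbf y^*$, where $\mathbf y^*=\mathbf M^{-1}\tilde{\mathbf b}$. Likewise, for large $t$, $\hat V_t=\boldsymbol\Psi\hat{\mathbf y}_t$ with $\hat{\mathbf y}_t=\tilde{\mathbf A}_t^{-1}\tilde{\mathbf b}_t$.

Number the coordinate updates $\ell=1,2,\ldots$, so that update $\ell$ occurs on time step $t=\lceil\ell/m\rceil$. Algorithm 1 is then an instance of Equation 2, with:

1. $\mathbf y_\ell=\mathbf G\boldsymbol\theta$, taken just before update $\ell$,
2. $\beta_\ell=\omega_t$,
3. $\mathbf C_\ell=-\tilde{\mathbf A}_t/t$ and $\mathbf d_\ell=\tilde{\mathbf b}_t/t$,
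4. $\mathbf R_\ell=(t/h_{t,j})\,\mathbf g_j\mathbf g_j^T$, where $j$ is the selected feature, and
5. $F_\ell$ generated by the whole trajectory and the earlier selections.

**Theorem 3** *If $\sum_t\omega_t=\infty$ and $\limsup_t\omega_t<\omega^*$, then in Algorithm 1, $V_{\boldsymbol\theta_t}\to V^*$ with probability 1. The same holds for the original, unnormalized iLSTD(λ) with uniform selection if $\sum_tt\alpha_t=\infty$ and $\limsup_tt\alpha_t\max_j\Gamma_{jj}<\omega^*$.*

**Proof** Take $\mathbf S=(2/\omega^*)\mathbf I$, and take $\mathbf R=\mathbf g_j\mathbf g_j^T/\Gamma_{jj}$ with $j$ uniform. Its mean is positive definite because $\mathbf G$ has full row rank. Since $\mathbf R$ is an orthogonal projection, Theorem 1(a) gives $\chi\le2/\omega^*$. Any $\beta$ strictly between $\limsup_t\omega_t$ and $\omega^*$ therefore satisfies B6.

Lemma 1 gives B1, and B4 holds by hypothesis. Lemma 2 gives B2. It also shows that, for each $j$, the matrix in item 4 converges to the corresponding value of $\mathbf R$, which gives B3 and B5. Finally, $\boldsymbol\epsilon_\ell=o(\ell^{-1/2+\eta})$ for every $\eta>0$, so case (i) of Theorem 2 applies.

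For the original algorithm, replace $h_{t,j}$ by $t\max_i\Gamma_{ii}$ and $\omega_t$ by $t\alpha_t\max_i\Gamma_{ii}$. Now $\mathbf R=\mathbf g_j\mathbf g_j^T/\max_i\Gamma_{ii}$ satisfies $\mathbf R^2\preceq\mathbf R$, and the argument is unchanged. $\square$

### 4.4 Rates

With a constant step, iLSTD(λ) approaches LSTD(λ) much faster than the $t^{-1/2}$ scale of the statistical error. We compare the iterates with the moving LSTD solution, as Yu and Bertsekas [2009] did for LSPE. The contraction needed for this comparison comes from Theorem 1.

**Theorem 4** *Let $\omega_t=\omega\in(0,\omega^*)$. Then:*

*(a) $t\,\|V_{\boldsymbol\theta_t}-\hat V_t\|_{\mathbf D}$ is bounded in probability. In particular, $\sqrt t\,(V_{\boldsymbol\theta_t}-V^*)$ and $\sqrt t\,(\hat V_t-V^*)$ have the same limiting distributions.*

*(b) If $\gamma\lambda<1$, then for almost every trajectory, the root mean square of $\|V_{\boldsymbol\theta_t}-\hat V_t\|_{\mathbf D}$ over the feature selections is $O(1/t)$.*

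*(c) With probability 1, $\boldsymbol\theta_t$ converges to a solution of $\mathbf A\boldsymbol\theta=\mathbf b$, even if the features are dependent.*

**Proof** Whether Equation 6 holds on update $\ell$ depends only on the trajectory. Fix a trajectory on which it holds eventually and on which the conclusions of Lemma 2 hold. For large $t$,
$$\hat{\mathbf y}_t-\hat{\mathbf y}_{t-1}=\tilde{\mathbf A}_t^{-1}\tilde{\mathbf z}_t\big(r_{t+1}+\gamma c_{t+1}\hat V_{t-1}(s_{t+1})-\hat V_{t-1}(s_t)\big).$$
Since $\tilde{\mathbf A}_t/t\to\mathbf M$ and $\hat V_t\to V^*$, this vector eventually has $\mathbf Q$-norm at most $C\|\tilde{\mathbf z}_t\|/t$, with $C$ deterministic.

Let $u_t$ be the root mean square of $\|\mathbf G\boldsymbol\theta_t-\hat{\mathbf y}_t\|_{\mathbf Q}$ over the selections, and let $\zeta=\sqrt{1-a\omega}<1$. Each update on time step $t$ multiplies $\mathbf y-\hat{\mathbf y}_t$ by $\mathbf I+\omega\mathbf R_\ell\mathbf C_\ell$. By Equation 6 and Minkowski's inequality, for large $t$,
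$$u_t\le\zeta^m\big(u_{t-1}+C\|\tilde{\mathbf z}_t\|/t\big).$$
Unrolling this recursion and using $t/i\le1+t-i$ gives
$$tu_t\le o(1)+C\sum_{i=1}^t\zeta^{t-i}(1+t-i)\|\tilde{\mathbf z}_i\|.\tag{7}$$
By Lemma 2, the sum has bounded expectation over trajectories. So $tu_t$ is bounded in probability, and the conditional Chebyshev inequality gives (a). If $\gamma\lambda<1$, the traces are bounded, which gives (b).

For (c), we may ignore features that vanish on every state, since their weights never change. By Equation 7 and Lemma 2, on every update of time step $t$ the vector
$$\boldsymbol\mu/t=\mathbf G^T(\tilde{\mathbf A}_t/t)(\hat{\mathbf y}_t-\mathbf y)$$
has root mean square $o(t^{-1+\eta})$. Take $\mathbf v$ with $\boldsymbol\Phi\mathbf v=\mathbf 0$, so that $\mathbf v^T\boldsymbol\mu=0$, and let $Z_{\mathbf v}=\sum_j\Gamma_{jj}v_j\theta_j$. An update of feature $j$ adds $\omega\Gamma_{jj}v_j\mu_j/h_{t,j}$ to $Z_{\mathbf v}$. The conditional mean of this increment is
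$$\frac\omega n\sum_jv_j\Big(\frac{t\Gamma_{jj}}{h_{t,j}}-1\Big)\frac{\mu_j}t,$$
which has root mean square $o(t^{-3/2+2\eta})$. For $\eta<1/4$, these means are absolutely summable with probability 1, and the centered increments form an $L^2$-bounded martingale. So $Z_{\mathbf v}$ converges.

Let $\mathbf v$ range over a basis of the null space of $\boldsymbol\Phi$. The linear map $\boldsymbol\theta\mapsto(\boldsymbol\Phi\boldsymbol\theta,(Z_{\mathbf v})_{\mathbf v})$ is injective, because a vector in its kernel satisfies $\sum_j\Gamma_{jj}\theta_j^2=0$. Together with Theorem 3, this proves (c). $\square$

Our last result is a non-asymptotic rate for the single-coordinate update on stored data. It makes no assumption about how the data were generated.

**Theorem 5** *Take any $t$ transitions, of which the last ends an episode and in which some feature is active. Hold $\mathbf A_t$, $\mathbf b_t$, and $h_{t,j}$ fixed, and repeat lines 7–9 with $\omega\in(0,\omega^*)$. Then the LSTD(λ) equation is solvable and determines the values $\hat V_t(s_i)$. The error $\mathcal E_\ell=\sum_{i\le t}(V_{\boldsymbol\theta}(s_i)-\hat V_t(s_i))^2$ after $\ell$ updates tends to zero geometrically in expectation.*

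*If $\gamma<1$, let $\nu$ be the smallest positive eigenvalue of the matrix with entries $\sum_{i\le t}\phi_j(s_i)\phi_{j'}(s_i)/\sqrt{h_{t,j}h_{t,j'}}$, and let*
$$\delta_0=2\omega\Big(1-\frac\omega{\omega^*}\Big)\frac{1-\gamma}{1-\gamma\lambda}\,\frac\nu n.$$
*Then for all $\delta\in[0,\delta_0)$ and all $\ell$,*
$$E\,\mathcal E_\ell\le\frac{4n}{\nu(\delta_0-\delta)}(1-\delta)^\ell\,\mathcal E_0.$$

**Proof** Treat the indices $1,\ldots,t$ as states. Let $\boldsymbol\Phi$ have rows $\boldsymbol\phi_i^T$, let $\bar r_i=r_{i+1}$, and let $\mathbf D=\mathbf I/t$. Let $\mathbf P$ have entries $c_{i+1}$ in positions $(i,i+1)$ and zeroes elsewhere. Then $\mathbf P$ is nilpotent and $\|\mathbf P\|_{\mathbf D}\le1$. The columns of $\boldsymbol\Phi^T(\mathbf I-\gamma\lambda\mathbf P)^{-1}$ are the traces $\mathbf z_i$. Since $c_{t+1}=0$, Equation 1 gives exactly $\mathbf A_t/t$ and $\mathbf b_t/t$.

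Lemma 1 and the change of basis in Section 4.3 now apply. They give solvability, and they show that the error $\mathbf x=\mathbf G\boldsymbol\theta-\hat{\mathbf y}_t$ follows the recursion of Theorem 1 with $\mathbf R=\omega\mathbf g_j\mathbf g_j^T/\|\mathbf g_j\|^2$. Here $\mathcal E_\ell=t\|\mathbf x_\ell\|^2$ and $\chi\le2\omega/\omega^*<2$, which gives geometric convergence.

The mean of $\mathbf R$ satisfies $\lambda_{\min}(\mathbf W)=\omega\nu/n$ and $\operatorname{tr}\mathbf W\le\omega$. For $\gamma<1$, Lemma 1 therefore gives $\delta^*\ge\delta_0$. The recursion has dimension $n'=\operatorname{rank}\boldsymbol\Phi$, and cocoercivity gives $\|\mathbf M\|\le2/\omega^*$. Thus
$$n'\sigma\le n'\lambda_{\min}(\mathbf W)\|\mathbf M\|\le2\omega/\omega^*<2,$$
and $\kappa\le4/(\delta_0-\delta)$. Passing from the squared $\mathbf W^{-1}$-norm to the squared Euclidean norm costs at most the condition number of $\mathbf W$, which is at most $n/\nu$. $\square$

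## 5 Examples

We now examine three cases analytically. The first shows that $\omega^*$ is exact. The second measures the gain over earlier analyses. The third shows that the rate in Theorem 1 is attained by nonsymmetric systems.

### 5.1 Two-State Chain

Let $\gamma<1$. Two states alternate forever with zero reward, and a single feature takes the values $+1$ and $-1$ on them. Then $z_t=\phi_t\big(1-(-\gamma\lambda)^t\big)/(1+\gamma\lambda)$, $\ h_t=t$, $\ b_t=0$, and
$$A_t=\frac2{\omega^*}\Big(t-\sum_{i=1}^t(-\gamma\lambda)^i\Big)\ge\frac{2t}{\omega^*}.$$
Each update multiplies $\theta$ by $1-\omega A_t/t\le1-2\omega/\omega^*$. From any $\theta\ne0$, the algorithm fails to converge when $\omega=\omega^*$ and diverges geometrically when $\omega>\omega^*$. With $n$ copies of the feature, $\sum_j\theta_j$ follows the same recursion.

Hence, for every $\gamma<1$ and every $\lambda$, $n$, and $m$, a constant step $\omega>0$ converges on all problems **if and only if** $\omega<\omega^*$.

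### 5.2 Tile Coding

Suppose that each state activates exactly $k$ binary features, discard the unused features, and let $\gamma<1$. The nonnegative matrix $\operatorname{diag}(\boldsymbol\Gamma)^{-1}\boldsymbol\Gamma$ has all row sums equal to $k$. Once the features are scaled to unit mean square, their Gram matrix therefore has largest eigenvalue $k$. Let $\mathbf x$ be a corresponding unit eigenvector, and let $\mathbf A$ be the TD matrix for the scaled features. By Lemma 1, $\mathbf x^T\mathbf A\mathbf x\ge k(1-\gamma)/(1-\gamma\lambda)$.

The fixed point theory of Section 2.3, applied in these coordinates, requires $\mathbf I-\omega\mathbf A$ to be nonexpansive. On every such problem this forces
$$\omega\le\frac{2(1-\gamma\lambda)}{(1-\gamma)\,k}.$$
Our range $\omega<\omega^*$ does not depend on $k$. For fixed $\gamma$ and $\lambda$, it is larger by a factor of order $k$, and $k$ may be as large as a constant fraction of $n$.

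### 5.3 Nonsymmetric Gauss–Seidel

Let $\mathbf M$ have symmetric part $\mathbf M_s\succ\mathbf 0$ and skew part $\mathbf M_a$. Put $\tau=\|\mathbf M_s^{-1/2}\mathbf M_a\mathbf M_s^{-1/2}\|$. The matrix in Equation 3 equals $\mathbf M_s+\mathbf M_a^T\mathbf M_s^{-1}\mathbf M_a$, so $\mathbf M$ is $(1+\tau^2)\mathbf M_s$-cocoercive.

Randomized Gauss–Seidel uses $\mathbf R=\omega\mathbf e_j\mathbf e_j^T/M_{jj}$, for which Theorem 1(a) gives $\chi\le\omega(1+\tau^2)$. It therefore converges in mean square, for any positive sampling probabilities and in any dimension, whenever $0<\omega<2/(1+\tau^2)$. With probabilities proportional to $M_{jj}$,
$$\rho(\mathcal T)\le1-\omega\big(2-\omega(1+\tau^2)\big)\frac{\lambda_{\min}(\mathbf M_s)}{\operatorname{tr}\mathbf M}.$$
At $\tau=0$ this is the symmetric rate of Section 2.3.

Both the range and the rate are exact for every $\tau$. If $\mathbf M$ is block diagonal with blocks $\left(\begin{smallmatrix}1&\tau\\-\tau&1\end{smallmatrix}\right)$, then $\mathbf M_s=\mathbf I$ and $\mathbf M^T\mathbf M=(1+\tau^2)\mathbf I$. Consequently
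$$E\|\mathbf x_{t+1}\|^2=\Big(1-\frac{\omega\big(2-\omega(1+\tau^2)\big)}n\Big)E\|\mathbf x_t\|^2.$$

## 6 Conclusion

We have shown that iLSTD(λ) with uniform random selection needs neither vanishing steps nor independent features. After normalization, its worst-case range of constant steps on discounted problems is exactly $(0,\omega^*)$. Within that range it tracks LSTD(λ) to order $1/t$, using $O((m+k)n)$ computation per time step. These results rest on Theorem 1, which identifies a symmetric system as the worst case for random relaxation.

Several questions remain. Theorem 5 is non-asymptotic but holds the data fixed, whereas Theorem 4 is online but asymptotic. A sharp bound on the time at which tracking begins would connect the two. We have made no claims about greedy selection and have run no experiments. It would be useful to compare the untuned step $\omega=1$ with tuned schedules on large tasks, and to learn whether Theorem 1 has a counterpart for nonlinear cocoercive maps.

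## Appendix A: Proof of Theorem 2

We use the theorem of Robbins and Siegmund [1971] in the following form. If $Y_t,w_t\ge0$ are adapted, $E[Y_{t+1}\mid F_t]\le Y_t+w_t$, and $\sum_tw_t<\infty$ with probability 1, then $Y_t$ converges with probability 1. Below, $C$ denotes a deterministic constant that may change from line to line.

**Contraction.** Theorem 1(b), applied to $\beta\mathbf R$, gives $\mathbf Q\succ\mathbf 0$ and $a>0$ with
$$\mathbf Q\mathbf W\mathbf M+\mathbf M^T\mathbf W\mathbf Q-\beta\mathbf M^TE[\mathbf R^T\mathbf Q\mathbf R]\mathbf M\succeq2a\mathbf Q.$$
Decrease $a$ so that $a\sup_t\beta_t<1$. Let $\mathbf J_t=\mathbf I+\beta_t\mathbf R_t\mathbf C_t$. Expanding and using B2, B3, and B5 gives
$$E[\mathbf J_t^T\mathbf Q\mathbf J_t\mid F_t]\preceq\mathbf Q-\beta_t\big(2a\mathbf Q-o(1)\mathbf I\big),$$
which proves Equation 6. Call round $t$ *good* if Equation 6 holds, $N_t\le N$, and $\|\mathbf C_t\|\le\|\mathbf M\|+1$. This event is in $F_t$, and with probability 1 all large rounds are good.

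**A higher moment.** Write $|\cdot|$ for $\|\cdot\|_{\mathbf Q}$. On a good round, for $|\mathbf x|=1$, the variable $\xi=|\mathbf J_t\mathbf x|^2-1$ has magnitude at most $C\beta_t$ and conditional mean at most $-a\beta_t$. For $\eta\in[0,1]$, concavity gives $(1+\xi)^{1+\eta}\le(1+\xi)(1+\eta\xi)$. So for $p=2+2\eta$ with $\eta\ge0$ small enough,
$$E\big[|\mathbf J_t\mathbf x|^p\mid F_t\big]\le1-a\beta_t+\eta C\beta_t^2\le1-a\beta_t/2.$$
The error $\mathbf x_t=\mathbf y_t-\mathbf y^*$ satisfies $\mathbf x_{t+1}=\mathbf J_t\mathbf x_t+\beta_t\mathbf R_t\boldsymbol\epsilon_t$. For any $s>0$, convexity gives
$$|\mathbf v+\beta_t\mathbf w|^p\le(1+s\beta_t)^{p-1}\big(|\mathbf v|^p+\beta_ts^{1-p}|\mathbf w|^p\big).$$
Taking $s$ small, we obtain a constant $C_0$ such that on good rounds
$$E\big[|\mathbf x_{t+1}|^p\mid F_t\big]\le(1-a\beta_t/4)|\mathbf x_t|^p+C_0\beta_t\|\boldsymbol\epsilon_t\|^p.\tag{8}$$
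This holds for $p=2$ and for some fixed $p>2$.

**Convergence in probability.** Fix $u\in(0,1)$ and $t_0$. Let $T$ be the first round $t\ge t_0$ that is not good or has $C_0\|\boldsymbol\epsilon_t\|^2>au/4$. Then $\Pr(T<\infty)\to0$ as $t_0\to\infty$. By Equation 8, the quantity $v_t=E[|\mathbf x_t|^2\mathbf 1_{T\ge t}\mid F_{t_0}]$ satisfies
$$v_{t+1}\le(1-a\beta_t/4)v_t+a\beta_tu/4.$$
By B4, $\limsup_tv_t\le u$. The conditional Markov inequality and the reverse Fatou lemma give
$$\limsup_t\Pr(|\mathbf x_t|^2>\sqrt u)\le\sqrt u+\Pr(T<\infty).$$
Let $t_0\to\infty$ and then $u\to0$.

**Case (i).** Apply the Robbins–Siegmund theorem to $|\mathbf x_t|^p\mathbf 1_{T\ge t}$, using Equation 8 with $p>2$. On the event $T=\infty$, $|\mathbf x_t|$ converges, and convergence in probability forces the limit to be zero. Let $t_0\to\infty$.

**Case (ii).** Enlarge $q$ so that $q\ge3$ and $\sum_t\beta_t^{q/4}<\infty$. Let $U_t=\max(|\mathbf x_t|^2-u,0)$. On the event $T>t$, the increment of $|\mathbf x_t|^2$ has magnitude at most $C\beta_t(U_t+1)$ and conditional mean at most $-(a\beta_t/4)(|\mathbf x_t|^2-u)$. Taylor's theorem for the function $\max(\cdot,0)^q$ gives
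$$E[U_{t+1}^q\mid F_t]\le(1-qa\beta_t/4)U_t^q+C\beta_t^2(U_t^q+U_t^{q-2})+C\beta_t^q.$$
Comparing $U_t$ with $\beta_t^{1/4}$ shows that $\beta_t^2U_t^{q-2}\le\beta_t^{3/2}U_t^q+C\beta_t^{q/4}$. Since $\beta_t\to0$, for large $t_0$ the right side of the display is at most $U_t^q+C\beta_t^{q/4}$. As in case (i), $U_t\to0$ on the event $T=\infty$. Let $t_0\to\infty$ and then $u\to0$. $\square$

**Remark.** B1–B6 alone do not give convergence with probability 1. Take $n=1$, $\beta_t=1$, $C_t=-1$, and $d_t=(-1)^t/\log(t+1)$. Let the $R_t$ be independent, equal to 1 with probability $0.9$ and to 3 otherwise, so that $\chi=3/2$. When $R_t=1$ we have $y_{t+1}=d_t$, and each 3 in the run that follows at least doubles $|y|$. By the second Borel–Cantelli lemma, applied to disjoint blocks, infinitely many such runs have length at least $\lfloor\frac12\log_{10}t\rfloor$. So $y_t$ is unbounded with probability 1.

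## Appendix B: Proof of Lemma 2

We have $\|\mathbf z_t\|\le C\sum_{l=0}^{t-1}(\gamma\lambda)^lc_{t-l+1}\cdots c_t$. The $l$th term of the sum lies in $[0,1]$ and has mean at most $\|(\gamma\mathbf P)^l\|_\infty$, which decays geometrically. By Minkowski's inequality, $\sup_tE\|\mathbf z_t\|^q<\infty$ for every $q\geq1$. The Borel–Cantelli lemma then gives $\|\mathbf z_t\|=o(t^\eta)$.

A martingale whose increments have bounded second moments is $o(t^{1/2+\eta})$ with probability 1, by the $L^2$ convergence theorem and Kronecker's lemma. For a finite irreducible chain, the Poisson equation writes any centered sum of a function of the state as such a martingale plus a bounded term. This proves the claim about $h_{t,j}$.

Now let $f_i$ be either $r_{i+1}$ or a coordinate of $\boldsymbol\phi_i-\gamma c_{i+1}\boldsymbol\phi_{i+1}$. Put $\bar f(s)=E[f_i\mid s_i=s]$ and $w=(\mathbf I-\gamma\lambda\mathbf P)^{-1}\bar f$. The variables
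$$\xi_i=f_i+\gamma\lambda c_{i+1}w(s_{i+1})-w(s_i)$$
are bounded martingale differences. Since $\gamma\lambda c_{i+1}\mathbf z_i=\mathbf z_{i+1}-\boldsymbol\phi_{i+1}$,
$$\sum_{i=1}^t\mathbf z_if_i=\sum_{i=1}^t\mathbf z_i\xi_i+\sum_{i=1}^{t+1}\boldsymbol\phi_iw(s_i)-\mathbf z_{t+1}w(s_{t+1}).$$
By the preceding two paragraphs, the right side is $t\,\boldsymbol\Phi^T\mathbf Dw+o(t^{1/2+\eta})$. The vector $\boldsymbol\Phi^T\mathbf Dw$ is $\mathbf b$ or the corresponding column of $\mathbf A$. $\square$
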